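\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Pk}{\mathbb{P}_k}
\newcommand{\calh}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{The price of positive weights for the quadrature of measures in Sobolev Reproducing Kernel Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare positive and signed quadrature rules for an arbitrary positive measure on a bounded set, in a Reproducing Kernel Hilbert Space which is norm equivalent to $W_2^\tau(\R^d)$.

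A greedy construction with positive weights and nodes in the support attains every algebraic rate that any sequence of rules attains for the given measure. We characterize these rates explicitly.

For a fixed number of nodes the comparison depends on the arithmetic nature of $s=\tau-d/2$. Positivity costs only constant factors, for all measures and in every dimension, if and only if $s$ is irrational or an even integer. For every other $s$, and in sufficiently high dimension, it can cost a logarithmic factor in the number of nodes, and it never costs more.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $K$ be a strictly positive definite kernel on $\R^d$ whose reproducing kernel Hilbert space $\calh$ is norm equivalent to the Sobolev space $W_2^\tau(\R^d)$, $\tau>d/2$. We consider the functional $L(f):=\int f\,d\mu$, where $\mu$ is a finite positive measure on a bounded set $\Omega$. A quadrature rule with nodes $x_i$ and weights $w_i$ is identified with the signed measure $\lambda=\sum_i w_i\delta_{x_i}$, and its worst case error is
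\begin{align*}
\|\mu-\lambda\|:=\sup_{\|f\|_{\calh}\leq 1}\Big|L(f)-\sum_i w_if(x_i)\Big|.
\end{align*}
The smallest errors that $n$ nodes allow, with real and with nonnegative weights, are
\begin{align*}
\sigma_n(\mu):=\inf_{x_i\in\R^d,\,w_i\in\R}\Big\|\mu-\sum_{i=1}^n w_i\delta_{x_i}\Big\|,\qquad
\sigma_n^+(\mu):=\inf_{x_i\in\R^d,\,w_i\geq0}\Big\|\mu-\sum_{i=1}^n w_i\delta_{x_i}\Big\|.
\end{align*}

Santin, Karvonen and Haasdonk \cite{SKH} proved the rate $n^{-1/2}$ for the greedy selection of the nodes. They singled out a much stronger goal: a constructive method which converges like $n^{-t}$ whenever some sequence of rules does so for the functional at hand. They also discussed the compression of a large rule to a few nodes, and left open the sign and the stability of the weights. We ask whether these requirements are compatible, i.e., whether a positive, and hence stable, rule can keep up with the best signed rule for \emph{each individual} measure.

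Our first result is that they are compatible at the level of rates. We consider a greedy refinement of dyadic cubes, which is not the algorithm of \cite{SKH}. It yields rules $\lambda_n$ with positive weights and at most $n$ nodes, all in the support of $\mu$. We prove that for every $t>0$
\begin{align}\label{eq:carl}
(n+1)^t\,\|\mu-\lambda_n\|\leq C_t\max_{0\leq m\leq n}(m+1)^t\sigma_m(\mu),
\end{align}
with no assumption on $\mu$, and with $C_t$ independent of $\mu$ and $n$ (Theorem \ref{th:greedy}). The proof also identifies the optimal rates of every measure (Corollary \ref{cor:rates}).

Our main result concerns the stronger comparison
\begin{align}\label{eq:instance}
\sigma^+_{Cn}(\mu)\leq C\,\sigma_n(\mu)\quad\text{for all measures $\mu$ on $\Omega$ and all } n\geq1,
\end{align}
where the integer $C$ depends only on $K$ and $\Omega$. Let $s:=\tau-d/2$, which is the order of the corresponding Mat\'ern kernel. We show in Corollary \ref{cor:classification} that
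\begin{quote}
\emph{for a given $s>0$, inequality \eqref{eq:instance} holds in every dimension if and only if $s$ is irrational or an even integer.}
\end{quote}
In a fixed dimension, each bounded interval contains only finitely many values of $s$ for which \eqref{eq:instance} fails. For the half-integer orders used in practice, it holds if $d=1$ or $\tau<4$, and it fails if $d\geq2$ and $\tau>7$. In all our negative cases a single measure violates it infinitely often, whatever $C$ is. A logarithmic factor in the number of nodes always restores the inequality, and this factor is sharp.

The arithmetic enters as follows. Near a node, the measure may be spread over many scales. A signed rule can replace this part by a finite difference stencil, and its error is the $\ell_2$ norm of the contributions of the scales. A positive rule can be forced onto an algebraic curve by the square of a polynomial. If a second polynomial grows exactly like $|x|^s$ along the curve, the error becomes the $\ell_1$ norm of the contributions. But growth exponents along algebraic curves are rational. If $s$ is even, then $|x|^s$ is itself a polynomial, and signed rules lose their advantage.

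Earlier upper bounds are mostly stated for classes of measures or in terms of eigenvalues. Building on \cite{LS}, Karvonen and Santin \cite{KS} obtain the rate $n^{-\tau/d}$ for $f$-greedy quadrature of any finite measure, and for the algorithm of \cite{SKH} in the case of doubling measures with a regular support. These bounds use the optimal weights, which may be negative \cite{KKS}, and an individual measure may admit a faster rate (Example \ref{ex:multinomial}). Matching upper and lower bounds for equal weights, power kernels and Ahlfors regular measures are proven in \cite{CFFM}.

Positive rules with errors bounded by eigenvalue tails are constructed in \cite{HOL} and, with the optimal order, in \cite{NSU}. The latter work partly answers Open Problem 45 of Novak and Wo\'zniakowski \cite{NW}, which asks in which spaces positive functionals admit optimal rules with nonnegative weights. It does not exclude a gap between $\sigma_n^+$ and $\sigma_n$ in an individual space. Our classification answers this question on the Sobolev scale, if optimality is understood up to the constants in \eqref{eq:instance} and is required in all dimensions.

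Section \ref{sec:background} collects the tools. The greedy rules are defined in Section \ref{sec:algorithm} and analyzed in Section \ref{sec:rates}. Inequality \eqref{eq:instance} is proven in Section \ref{sec:positive}, and the counterexamples are built in Section \ref{sec:gap}.

\section{Kernels and approximation of measures}\label{sec:background}

The only property of $K$ that we use is the norm equivalence of $\calh$ and $W_2^\tau(\R^d)$. It holds for Mat\'ern and Wendland kernels, see \cite[Chapter 10]{Wendland}. After a translation and a dilation we may assume that $\Omega=[0,1)^d$. Measures are finite, Borel and positive unless they are called signed. The norm $\|\rho\|$ of a signed measure is its norm in $\calh'$, and it is at most a constant times the total variation.

We set
\begin{align*}
s:=\tau-d/2>0,\qquad k:=\lfloor\tau\rfloor,\qquad D:=\dim\Pk,\qquad R_0:=10\sqrt d,
\end{align*}
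where $\Pk$ is the space of polynomials of degree at most $k$ on $\R^d$. Balls $B(y,r)$ are closed. The constants $c,C>0$ may change from line to line. They depend only on $K$, and thus on $d$ and $\tau$, unless we say otherwise.

\begin{prop}[Richter--Tchakaloff theorem \cite{Richter,BT}]\label{prop:richter}
Let $\mu$ be a measure on a Borel set $S$, and let $V$ be a finite dimensional space of integrable functions on $S$. Then there is a rule with positive weights and at most $\dim V$ nodes in $S$ which agrees with $\mu$ on $V$.
\end{prop}

We call \emph{scales} the numbers $1,1/2,1/4,\dots$. A family $\mathcal F$ of pairs $(y,h)$ of a point and a scale is \emph{separated} if $|y-y'|\geq h$ for any two distinct pairs $(y,h),(y',h)\in\mathcal F$. For continuous $f$ let
\begin{align*}
b(f;y,h):=h^{-s}\min_{p\in\Pk}\|f-p\|_{L_\infty(B(y,R_0h))}.
\end{align*}
The next estimates belong to the classical descriptions of Sobolev spaces by atoms and by oscillations \cite{FJ,Triebel}. We prove the form that we need.

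\begin{prop}[Localization]\label{prop:local}
Let $\mathcal F$ be separated.
\begin{enumerate}[a)]
\item Let $R\geq1$, and let the functions $\varphi_{y,h}$ be supported in $B(0,R)$ with $\|\varphi_{y,h}\|_{C^{k+1}}\leq R$. Then for every signed measure $\rho$
\begin{align*}
\sum_{(y,h)\in\mathcal F}h^{2s}\Big|\int\varphi_{y,h}\Big(\frac{x-y}h\Big)d\rho(x)\Big|^2\leq C_R\|\rho\|^2.
\end{align*}
\item For every $f\in\calh$ it holds $\sum_{(y,h)\in\mathcal F}b(f;y,h)^2\leq C\|f\|_\calh^2$.
\end{enumerate}
\end{prop}
\begin{proof}
a) Take finitely many coefficients $c_{y,h}$. For $h=2^{-j}$ let $g_j:=\sum_y c_{y,h}h^s\varphi_{y,h}((\cdot-y)/h)$ and $\gamma_j^2:=\sum_yc_{y,h}^2$. The supports at one scale have bounded overlap. Thus $\|g_j\|_{W_2^\theta}\leq C_R2^{j(\theta-\tau)}\gamma_j$ for $\theta=0$ and $\theta=k+1$, and by interpolation for all $\theta$ in between. With $\delta:=\min\{\tau,k+1-\tau\}>0$ and $i\leq j$ we get
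\begin{align*}
|\langle g_i,g_j\rangle_{W_2^\tau}|\leq\|g_i\|_{W_2^{\tau+\delta}}\|g_j\|_{W_2^{\tau-\delta}}\leq C_R2^{-\delta(j-i)}\gamma_i\gamma_j.
\end{align*}
Hence $\|\sum_jg_j\|_\calh^2\leq C_R\sum c_{y,h}^2$, and the claim follows by duality.

b) Write $f=\sum_{i\geq0}f_i$ by restricting $\hat f$ to $\{|\omega|\leq1\}$ and to the shells $\{2^{i-1}<|\omega|\leq2^i\}$. The series converges uniformly, and $\gamma_i:=2^{i\tau}\|f_i\|_{L_2}$ satisfies $\sum\gamma_i^2\leq C\|f\|^2_\calh$. If $\hat g$ is supported in $B(0,2^i)$, then $g=g*\psi_i$ with $\psi_i=2^{id}\psi(2^i\cdot)$ and a fixed Schwartz function $\psi$. Therefore $|g|^2\leq C|g|^2*|\psi_i|$. Summing over the centers of the pairs with $h=2^{-j}$, the decay of $\psi$ gives
\begin{align*}
\sum_y\|g\|^2_{L_\infty(B(y,R_0h))}\leq C2^{d\max\{i,j\}}\|g\|_{L_2}^2.
\end{align*}
For $i>j$ we apply this to $f_i$. For $i\leq j$ we apply it to the derivatives of order $k+1$ of $f_i$ and use Taylor's formula. The result is
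\begin{align*}
\Big(\sum_yb(f_i;y,2^{-j})^2\Big)^{1/2}\leq C\gamma_i\cdot\begin{cases}2^{-s(i-j)},&i>j,\\ 2^{-(k+1-\tau)(j-i)},&i\leq j.\end{cases}
\end{align*}
We sum over $i$ and use Young's convolution inequality.
\end{proof}

From now on $Q$ denotes a half open dyadic cube, with center $c_Q$ and side $h_Q\leq1$. The pairs $(c_Q,h_Q)$ form a separated family. Fix a smooth $\varphi$ with values in $[0,1]$ which equals one on $[-1/2,1/2]^d$ and vanishes at distance at least one from this cube. We write
\begin{align*}
\varphi_Q:=\varphi\big((\cdot-c_Q)/h_Q\big),\qquad a(Q):=h_Q^s\,\mu(Q).
\end{align*}
Given a finite set $Y$, the cube $Q$ is \emph{far} from $Y$ if $\dist(Q,Y)\geq h_Q$, and \emph{near} otherwise. The usual argument with bump functions then reads as follows.

\begin{prop}[Mass away from the nodes]\label{prop:far}
If $\lambda$ is a rule with real weights and nodes in $Y$, then $\sum_{Q\text{ far}}a(Q)^2\leq C\|\mu-\lambda\|^2$.
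\end{prop}
\begin{proof}
If $Q$ is far, then $\varphi_Q$ vanishes on $Y$, and so $\int\varphi_Q\,d(\mu-\lambda)\geq\mu(Q)$. Now apply Proposition \ref{prop:local}a).
\end{proof}

Finally, we organize a finite set $Y$ by nested nets $Y_1\subset Y_{1/2}\subset\dots\subset Y$, where $Y_h$ is a maximal subset of $Y$ with mutual distances at least $h$. Each point of $Y$ has distance less than $h$ from $Y_h$. We denote by $r(y)$ the largest scale $h$ with $y\in Y_h$. The family
\begin{align*}
\mathcal F(Y):=\{(y,h):y\in Y_h\}=\{(y,h):y\in Y,\ h\leq r(y)\}
\end{align*}
is separated.

\section{The greedy algorithm}\label{sec:algorithm}

The algorithm combines adaptive partitions in the manner of Birman and Solomyak \cite{BS} with Proposition \ref{prop:richter}.

\begin{definition}[Greedy positive rule]\label{def:greedy}
Let $\mathcal P_0:=\{\Omega\}$. Obtain $\mathcal P_{j+1}$ from $\mathcal P_j$ by replacing a cube with maximal $a(Q)$ by its $2^d$ children. For $n\geq D$, let $j=j(n)$ be the largest index with $D|\mathcal P_j|\leq n$. For each $Q\in\mathcal P_j$ take a positive rule with at most $D$ nodes in $Q\cap\supp\mu$ which agrees with $\mu|_Q$ on $\Pk$, and let $\lambda_n$ be the sum of these rules. For $n<D$ let $\lambda_n:=0$.
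\end{definition}

For $n\geq D$ the weights sum to $\mu(\Omega)$. The kernel enters only through $\tau$, so the Riesz representer of $L$ is not needed. If $\mu$ is itself a positive quadrature rule, the local rules are found by Carath\'eodory elimination, and $\lambda_n$ is a compression of $\mu$ to a subset of its nodes.

The error is controlled by the counting function
\begin{align*}
N(\delta):=\#\{Q\subset\Omega: a(Q)>\delta\},\qquad\delta>0.
\end{align*}

\begin{prop}[Error of the greedy rule]\label{prop:upper}
Let $n\geq2^dD$ and $j=j(n)$. Then $1\leq j\leq n\leq Cj$, and $N(\delta)\leq j$ implies $\|\mu-\lambda_n\|\leq C\sqrt j\,\delta$.
\end{prop}
\begin{proof}
The first claim follows from $|\mathcal P_j|=1+(2^d-1)j$. The maximum of $a$ over $\mathcal P_i$ does not increase with $i$. If it exceeded $\delta$ for $i=j$, there would be $j+1$ distinct cubes with $a(Q)>\delta$. Thus $a(Q)\leq\delta$ on $\mathcal P_j$. Exactness on $\Pk$, positivity and Proposition \ref{prop:local}b) give
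\begin{align*}
\Big|\int f\,d(\mu-\lambda_n)\Big|\leq2\sum_{Q\in\mathcal P_j}a(Q)\,b(f;c_Q,h_Q)\leq C\sqrt j\,\delta\,\|f\|_\calh.
\end{align*}
\end{proof}

\section{Convergence for greedy rules and arbitrary measures}\label{sec:rates}

To compare $\lambda_n$ with arbitrary rules we need to bound $N$ in terms of $\sigma_m$. Proposition \ref{prop:far} says nothing about the cubes near the nodes, and these occur at all scales. We count them through their ancestors.

\begin{prop}[Counting inequality]\label{prop:count}
There is $C_0$ such that for all $\delta>0$ and all integers $m\geq0$, $l\geq1$
\begin{align*}
N(\delta)\leq C_0\Big(\frac{\sigma_m(\mu)^2}{\delta^2}+lm+N(2^{sl}\delta)\Big).
\end{align*}
\end{prop}
\begin{proof}
Let $\lambda$ be a rule with node set $Y$, $|Y|\leq m$. By Proposition \ref{prop:far}, at most $C\|\mu-\lambda\|^2/\delta^2$ far cubes have $a(Q)>\delta$. To each near cube with $a(Q)>\delta$ we assign a pair $(y,h)\in\mathcal F(Y)$ with $h=h_Q$ and $\dist(y,Q)<2h$. A pair is assigned to at most $C$ cubes, so it suffices to count the assigned pairs.

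At most $lm$ pairs satisfy $h\leq r(y)<2^lh$. For any other assigned pair we have $2^lh\leq r(y)\leq1$. Then $Q$ has an ancestor $\hat Q\subset\Omega$ of side $2^lh$, and $a(\hat Q)>2^{sl}\delta$. The point $y$ belongs to $Y_{2^lh}$ and lies within distance $2^lh$ of $\hat Q$. Hence each $\hat Q$ arises from at most $C$ pairs, with $C$ independent of $l$. We add the three bounds and take the infimum over $\lambda$.
\end{proof}

\begin{theorem}[Optimality of the greedy positive rule]\label{th:greedy}
Let $\mu$ be any measure on $\Omega$, and let $\lambda_n$ be as in Definition \ref{def:greedy}.
\begin{enumerate}[a)]
\item For every $t>0$ and $n\geq0$ inequality \eqref{eq:carl} holds, where $C_t$ depends only on $K$ and $t$.
\item If $m\geq1$, $\eps>0$ and $\sigma_m(\mu)\leq\eps$, then
\begin{align*}
\|\mu-\lambda_n\|\leq C\eps\quad\text{for all }\ n\geq Cm\log_2\big(2+m\,\mu(\Omega)/\eps\big).
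\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
a) We may assume $\mu\neq0$. Let $M$ be the maximum in \eqref{eq:carl}. If $n<2^dD$, Proposition \ref{prop:far} with $Y=\emptyset$ gives $\|\mu-\lambda_n\|\leq C\mu(\Omega)\leq C\sigma_0(\mu)\leq CM$, which suffices.

Let now $n\geq2^dD$, and define $q$ by $1/q=t+1/2$. Consider any $\delta$ for which $u:=(M/\delta)^q\leq n+1$, and put $m:=\lceil u\rceil-1$. Then $0\leq m\leq n$ and $m<u\leq m+1$, and so
\begin{align*}
\sigma_m(\mu)^2/\delta^2\leq (M/\delta)^2u^{-2t}=u.
\end{align*}
Fix $l$ with $C_02^{-slq}\leq1/2$. Proposition \ref{prop:count} gives
\begin{align*}
N(\delta)\leq C_0(1+l)(M/\delta)^q+C_0N(2^{sl}\delta).
\end{align*}
This holds for all larger $\delta$ as well, and $N$ eventually vanishes. Iterating, we find $C_1=C_1(K,t)\geq1$ with
\begin{align}\label{eq:count}
N(\delta)\leq C_1(M/\delta)^q\quad\text{whenever }(M/\delta)^q\leq n+1.
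\end{align}
Take $j=j(n)$ and $\delta:=M(C_1/j)^{1/q}$. Then $N(\delta)\leq j$, and Proposition \ref{prop:upper} yields $\|\mu-\lambda_n\|\leq C_tMj^{-t}$. Since $n+1\leq Cj$, this proves \eqref{eq:carl}.

b) Let $\Lambda\geq1$ be the logarithm in the statement, let $u\geq m\Lambda$, and put $\delta:=\eps/\sqrt u$. Take a rule with at most $m$ nodes and error at most $2\eps$. At most $Cu$ far cubes have $a(Q)>\delta$. The number of generations which contain a cube with $a(Q)>\delta$ is at most
\begin{align*}
C\log_2(2+\mu(\Omega)/\delta)\leq C\big(\Lambda+\log_2(u/m)\big)\leq Cu/m,
\end{align*}
and each generation has at most $Cm$ near cubes. Thus $N(\delta)\leq C_2u$. If $n\geq Cm\Lambda$ with a large $C$, the choice $u:=j(n)/C_2$ is admissible, and Proposition \ref{prop:upper} gives the claim.
\end{proof}

\begin{cor}[The rates of a measure]\label{cor:rates}
Let $t>0$ and $1/q=t+1/2$. For every measure $\mu$ on $\Omega$ the following are equivalent:
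\begin{enumerate}[a)]
\item $\sigma_n(\mu)=O(n^{-t})$;
\item $\sigma^+_n(\mu)=O(n^{-t})$;
\item $\|\mu-\lambda_n\|=O(n^{-t})$;
\item $N(\delta)=O(\delta^{-q})$ as $\delta\to0$.
\end{enumerate}
\end{cor}
\begin{proof}
Clearly c) implies b), and b) implies a). If a) holds, the proof of \eqref{eq:count} applies for all $n$ with $M:=\sup_m(m+1)^t\sigma_m(\mu)$, and this gives d). Proposition \ref{prop:upper} shows that d) implies c).
\end{proof}

The supremum of the attainable exponents $t$ is therefore
\begin{align*}
\frac1{q^*}-\frac12,\qquad q^*:=\inf\Big\{q>0:\sum_{Q\subset\Omega}a(Q)^q<\infty\Big\}.
\end{align*}
Critical exponents of this kind are known from the study of Kolmogorov widths and of quantization \cite{KN,KNZ}. The corollary shows that $q^*$ also governs the single functional $L$, even if weights of any size and sign are allowed.

\begin{example}\label{ex:multinomial}
Suppose that each dyadic cube passes fixed fractions $\pi_1,\dots,\pi_{2^d}>0$ of its mass to its children. Then $q^*$ solves $\sum_i\pi_i^{q}=2^{sq}$. Equal fractions give the Lebesgue measure and the exponent $\tau/d$. By strict concavity any other choice gives a larger exponent, although the support is still the whole cube.
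\end{example}

\begin{rem}[Regular errors and nested nodes]
Suppose that $\sigma_n(\mu)\leq2^t\sigma_{2n+1}(\mu)$ for all $n\geq0$. Then the maximum in \eqref{eq:carl} is at most $2^t(n+1)^t\sigma_n(\mu)$, and so $\|\mu-\lambda_n\|\leq2^tC_t\,\sigma_n(\mu)$. For any $\mu$, listing the nodes of $\lambda_1,\lambda_2,\lambda_4,\dots$ in this order gives one sequence of points which attains all the rates of Corollary \ref{cor:rates}. It does so with nonnegative weights, and hence also with the optimal ones.
\end{rem}

\section{Comparison of positive and signed rules of a given size}\label{sec:positive}

We now turn a signed rule into a positive one of comparable size and error. Most of the work takes place around one node, which we put at the origin. For $j\geq0$ let
\begin{align*}
B_j:=B(0,R_02^{-j}),\qquad A_j:=\{x: 2^{-j-1}\leq|x|\leq2^{1-j}\},\qquad b_j:=b(f;0,2^{-j}).
\end{align*}
An integer $J\geq0$ is given, and $\|b\|_2^2:=\sum_{j=0}^Jb_j^2$. No constant in this section depends on $J$. The first step is Campanato's telescoping argument \cite{Campanato}.

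\begin{prop}[Expansion across scales]\label{prop:expansion}
Let $f$ be continuous on $B_0$. There are $P,H_0,\dots,H_J\in\Pk$ and numbers $\beta_0,\dots,\beta_J$ with $\|\beta\|_2\leq C\|b\|_2$ such that
\begin{align*}
|f-P-H_j|\leq2^{-js}\beta_j\quad\text{on }B_j.
\end{align*}
If $s\notin\N$, all $H_j$ are zero. If $s\in\N$, they are homogeneous of degree $s$, and for $i\leq j$ the coefficients of $H_j-H_i$ are bounded by $C(b_i+\dots+b_j)$.
\end{prop}
\begin{proof}
Let $p_j=\sum_\alpha c_{j,\alpha}x^\alpha\in\Pk$ be a best uniform approximation of $f$ on $B_j$. Comparing $p_j$ and $p_{j+1}$ on $B_{j+1}$ gives
\begin{align*}
|c_{j+1,\alpha}-c_{j,\alpha}|\leq C2^{-j(s-|\alpha|)}(b_j+b_{j+1}).
\end{align*}
Set $P:=\sum_{|\alpha|<s}c_{J,\alpha}x^\alpha+\sum_{|\alpha|>s}c_{0,\alpha}x^\alpha$ and $H_j:=\sum_{|\alpha|=s}c_{j,\alpha}x^\alpha$. The bound on $H_j-H_i$ follows by summation. Summing from $j$ to $J$ for $|\alpha|<s$, and from $0$ to $j$ for $|\alpha|>s$, gives the estimate on $B_j$ with $\beta_j:=C\sum_{i=0}^J2^{-c|i-j|}b_i$. Young's inequality bounds $\|\beta\|_2$.
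\end{proof}

Next we ask at how many scales a polynomial which stays below $|x|^s$ can come close to it. For a polynomial $p$ let
\begin{align*}
u_j=u_j(p):=2^{js}\max_{x\in A_j}\max\{p(x),0\}.
\end{align*}
The following is a Newton polygon argument, as in the standard proofs of \L ojasiewicz inequalities \cite{BCR}. What matters here is its uniformity in $p$.

\begin{prop}[Growth exponents]\label{prop:growth}
There is a finite set $\Theta=\Theta(d,k)\subset\mathbb Q$ with the following property. For every $p\in\Pk$, the set $\{j:u_j>0\}$ is a union of at most $C$ sets $T$, and for each of them there is $\theta\in\Theta$ with
\begin{align}\label{eq:growth}
u_j\leq C\,2^{(s-\theta)(j-i)}u_i\quad\text{for all } i,j\in T.
\end{align}
If $d=1$, one can take $\Theta\subset\mathbb Z$.
\end{prop}
\begin{proof}
Let $M_p(t):=\max_{|x|=t}p(x)$. By the Tarski--Seidenberg theorem \cite{BCR}, a set defined by a first order formula in polynomial inequalities is semialgebraic. Thus, for $t>0$, the relation $v=M_p(t)$ is decided by the signs of finitely many polynomials $F_l(p,t,v)$, which depend only on $d$ and $k$.

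Fix $p$, and discard the $F_l(p,\cdot,\cdot)$ which vanish identically. Every point $(t,M_p(t))$ is a zero of one of the others. Otherwise all signs would be constant near this point, and the graph of $M_p$ would have interior points. For $d=1$ we use instead the two polynomials $v-p(\pm t)$.

If $u_j>0$, then $u_j=2^{js}v_j$ with $v_j=M_p(t_j)>0$ and $t_j\in[2^{-j-1},2^{1-j}]$. Let $F=\sum c_{ab}t^av^b$ be one of our polynomials which vanishes at $(t_j,v_j)$. At this point its largest term is at most $C$ times the second largest in modulus. Hence there are $(a,b)\neq(a',b')$ with
\begin{align*}
1\leq|c_{ab}/c_{a'b'}|\;t_j^{\,a-a'}v_j^{\,b-b'}\leq C.
\end{align*}
We group the indices $j$ according to $(F,a,b,a',b')$, which gives at most $C$ groups. If $b\neq b'$, then $v_jt_j^{-\theta}$ varies by a bounded factor on the group, where $\theta:=(a'-a)/(b-b')$. This is \eqref{eq:growth}. If $b=b'$, then $t_j$ varies by a bounded factor. In that case the group splits into at most $C$ singletons, for which \eqref{eq:growth} holds with $\theta=0$. For $d=1$ we have $|b-b'|\leq1$, so every $\theta$ is an integer.
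\end{proof}

For cubic polynomials a direct argument covers all noninteger $s$.

\begin{prop}[Cubic polynomials]\label{prop:cubic}
Let $s\notin\N$ and $\deg p\leq3$, and assume that $p(x)\leq\max\{|x|,2^{-J}\}^s$ on $B_0$. Then $\sum_{j=0}^Ju_j\leq C$.
\end{prop}
\begin{proof}
We may assume that some $u_j$ with $j\leq J$ is positive. Let $j^*$ be the largest such index, and take $x_0\in A_{j^*}$ with $p(x_0)>0$. After a rotation,
\begin{align*}
g(z):=p(x_0+z)=g(0)+\sum_{i=1}^d\gamma_iz_i^2+\sum_{|\alpha|\in\{1,3\}}c_\alpha z^\alpha.
\end{align*}
Let $h=2^{-j}$ with $j\leq j^*$, so that $g(z)\leq(10h)^s$ for $|z|\leq8h$. Put $\rho_i:=\min\{h,(h^s/|\gamma_i|)^{1/2}\}$. We claim that the numbers
\begin{align}\label{eq:terms}
h^{-s}g(0),\qquad h^{2-s}\max\{\gamma_i,0\},\qquad h^{-s}|c_\alpha|\rho^\alpha
\end{align}
are at most $C$. For the first this is clear. For the second, add the values of $g$ at $\pm he_i$ and use $g(0)>0$. For the third, observe that the quadratic part of $g$ has modulus at most $h^s$ on the box $|z_i|\leq\rho_i/\sqrt d$. There the odd part is at most $Ch^s$, and by symmetry so is its modulus. Rescaling the box bounds its coefficients.

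Now let $x_0+z\in A_j$ and $g(z)>0$, so that $|z|\leq4h$. The cubic $\pi(\xi):=(10h)^s-g(\xi z)$ is nonnegative on $[-2,2]$, and $\pi(0)+\pi(1)\leq Ch^s$. A cubic which is nonnegative on $[-2,2]$ and vanishes at $0$ and $1$ has two double zeros, and hence is zero. By compactness and homogeneity, the coefficients of $\pi$ are therefore bounded by $C(\pi(0)+\pi(1))$. In particular $|\sum\gamma_iz_i^2|\leq Ch^s$. The positive terms of this sum are at most $Ch^s$ by the bound on \eqref{eq:terms}, and thus $|z_i|\leq C\rho_i$ for all $i$.

It follows that $u_j$ is at most $C$ times the sum of the numbers \eqref{eq:terms}. As a function of $h$, each of them is piecewise a multiple of a power, with at most four pieces and with exponents among
\begin{align*}
-s,\quad1-s,\quad2-s,\quad3-s,\quad-s/2,\quad2-s/2,\quad1,\quad s/2.
\end{align*}
None of these is zero. The sum over $j\leq j^*$ thus consists of boundedly many geometric sums with bounded terms.
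\end{proof}

We distinguish two cases:
\begin{enumerate}[(A)]
\item $s\notin\N$, and moreover $s\notin\Theta(d,k)$ or $\tau<4$;
\item $s\in\N$.
\end{enumerate}

\begin{prop}[Local replacement]\label{prop:replace}
Let $\nu=\nu_0+\dots+\nu_J$, where $\nu_j$ is a measure on $A_j$, and let $a_j:=2^{-js}\nu_j(A_j)$. In case (A) let $E^2:=\sum_ja_j^2$. In case (B) choose $j_0\in\{0,J\}$ and let
\begin{align*}
E^2:=\sum_{i=0}^J\bar a_i^{\,2},\qquad\bar a_i:=\sum_{j:\,|j-j_0|\geq|i-j_0|}a_j.
\end{align*}
Then there is a positive rule $\lambda$ with at most $D+1$ nodes in $B_0$ such that
\begin{align*}
\Big|\int f\,d(\nu-\lambda)\Big|\leq CE\,\|b\|_2\quad\text{for all continuous }f.
\end{align*}
\end{prop}
\begin{proof}
In case (A) put $j_0:=0$ and $\omega:=1$. In case (B) put $\omega(t):=(1+|j_0+\log_2t|)^{1/2}$. Write $\omega_j:=\omega(2^{-j})$ and
\begin{align*}
W(x):=\varrho^s\omega(\varrho),\qquad\varrho:=\max\{|x|,2^{-J}\}.
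\end{align*}
In case (B) there are $\omega_j^2$ indices $i$ with $|i-j_0|\leq|j-j_0|$, and each has $\bar a_i\geq\bar a_j$. Thus $\omega_j\bar a_j\leq E$. In both cases $\omega_ja_j\leq E$ and $\sum a_j^2\leq E^2$.

\emph{Step 1.} We show that
\begin{align}\label{eq:dual}
\int p\,d\nu\leq CE\quad\text{for all $p\in\Pk$ with $p\leq W$ on $B_0$.}
\end{align}
For such $p$ we have $\int p\,d\nu\leq\sum_{j=0}^Ja_ju_j$, and $u_j\leq C\omega_j$ for $j\leq J$. In case (A) with $\tau<4$ we have $k\leq3$, and Proposition \ref{prop:cubic} gives \eqref{eq:dual}.

Otherwise it suffices to sum over one of the sets $T$ of Proposition \ref{prop:growth}, restricted to $j\leq J$. If $\theta\neq s$, let $i\in T$ maximize $(s-\theta)i$. For $j\in T$ we get
\begin{align*}
u_j\leq C2^{-|s-\theta||j-i|}\omega_i\leq C2^{-|s-\theta||j-i|}(1+|j-i|)^{1/2}\omega_j,
\end{align*}
and $\omega_ja_j\leq E$ yields $\sum_Ta_ju_j\leq CE$. If $\theta=s$, we are in case (B). Let then $i\in T$ be closest to $j_0$. It holds $u_j\leq C\omega_i$ on $T$, and so $\sum_Ta_ju_j\leq C\omega_i\bar a_i\leq CE$.

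\emph{Step 2.} We use the duality of moment problems \cite{Kemperman}. The functional
\begin{align*}
\mathcal S(g):=\inf\Big\{\int p\,d\nu: p\in\Pk,\ p\geq g\text{ on }B_0\Big\}
\end{align*}
is finite and sublinear on $C(B_0)$. By the Hahn--Banach theorem there is a linear functional which is dominated by $\mathcal S$ and equals $\mathcal S$ at $-W$. It is positive, because $\mathcal S(g)\leq0$ for $g\leq0$. It agrees with $\nu$ on $\Pk$, because $\mathcal S(\pm p)=\pm\int p\,d\nu$. Its value at $W$ is $-\mathcal S(-W)\leq CE$ by \eqref{eq:dual}. We represent it by a measure on $B_0$ and apply Proposition \ref{prop:richter} to $\Pk+\R W$. This gives a positive rule $\lambda$ with at most $D+1$ nodes which agrees with $\nu$ on $\Pk$ and satisfies $\int W\,d\lambda\leq CE$.

\emph{Step 3.} Let $g:=f-P-H_{j_0}$ with the polynomials of Proposition \ref{prop:expansion}. On $B_j$ it holds
\begin{align*}
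2^{js}|g|\leq\beta_j+C\sum_{i:\,|i-j_0|\leq|j-j_0|}b_i,
\end{align*}
where the sum is absent in case (A). Exchanging the order of summation and using the Cauchy--Schwarz inequality gives $\int|g|\,d\nu\leq CE\|b\|_2$. The same estimate gives $|g|\leq C2^{-js}\omega_j\|b\|_2$ on $B_j$. Taking for each $x$ the largest $j\leq J$ with $x\in B_j$, we obtain $|g|\leq C\|b\|_2W$ on $B_0$. Hence $\int|g|\,d\lambda\leq CE\|b\|_2$. The claim follows, since $\int f\,d(\nu-\lambda)=\int g\,d(\nu-\lambda)$.
\end{proof}

\begin{theorem}[Positive rules match signed rules]\label{th:positive}
Assume that (A) holds or that $s$ is an even integer. Then \eqref{eq:instance} holds. In particular it holds for every irrational $s$, and for every $s\notin\N$ if $d=1$ or $\tau<4$.
\end{theorem}
\begin{proof}
Let $\lambda$ be a rule with real weights and at most $n$ nodes, and put $\eps:=\|\mu-\lambda\|$. Let $Y$ consist of these nodes and of at most $C$ further points, chosen so that $\dist(x,Y)\leq1$ on $\Omega$. Then $|Y|\leq Cn$.

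\emph{Step 1: decomposition of $\mu$.} For $x\in\Omega\setminus Y$ let $h$ be the scale with $h/2<\dist(x,Y)\leq h$. There is $y\in Y_h$ with $|x-y|<2h$, and we take the first one in a fixed order. This partitions $\Omega\setminus Y$ into Borel sets
\begin{align*}
S(y,h)\subset\{x:h/2<|x-y|<2h\},\qquad(y,h)\in\mathcal F(Y).
\end{align*}
Let $a(y,h):=h^s\mu(S(y,h))$. Fix a scale $\kappa\leq1/(2+2\sqrt d)$. The dyadic cubes of side $\kappa h$ which meet $S(y,h)$ are far from $Y$. There are at most $C$ of them, and each cube occurs for at most $C$ pairs. Proposition \ref{prop:far} gives
\begin{align}\label{eq:l2}
\sum_{(y,h)\in\mathcal F(Y)}a(y,h)^2\leq C\eps^2.
\end{align}

Fix a small scale $h_{\min}$. A \emph{block} is a set of pairs $(y,r),(y,r/2),\dots,(y,2^{-J}r)$ in $\mathcal F(Y)$. To a block we attach the number $E$ of Proposition \ref{prop:replace}, computed from $a_j:=a(y,2^{-j}r)$. We claim that the pairs with $h\geq h_{\min}$ can be partitioned into at most $Cn$ blocks with
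\begin{align}\label{eq:blocks}
\sum_{\text{blocks}}E^2\leq C\eps^2.
\end{align}
In case (A) we take one block for each $y$, and \eqref{eq:blocks} follows from \eqref{eq:l2}.

\emph{Step 2: blocks for even $s$.} Call $(y,h)\in\mathcal F(Y)$ \emph{crowded} if some $y'\in Y$ satisfies $h/8<|y'-y|<4h$. In this case there is $y''\in Y_{h/16}$ with $0<|y''-y|<5h$. It is impossible that both $r(y)\geq8h$ and $r(y'')\geq8h$. So one of the two points, say $z$, satisfies $h/16\leq r(z)<8h$ and $|z-y|<5h$. A given $z$ arises in this way from at most $C$ pairs. Thus at most $Cn$ pairs are crowded.

Let $\chi$ be smooth and radial, equal to one for $|x|\leq1/4$, zero for $|x|\geq4$, and strictly decreasing in $|x|$ in between. Define
\begin{align*}
v(y,h):=\int|x-y|^s\chi\Big(\frac{x-y}h\Big)\,d(\mu-\lambda)(x).
\end{align*}
Since $s$ is even, $|x|^s\chi(x)$ is smooth, and Proposition \ref{prop:local}a) gives $\sum_{\mathcal F(Y)}v(y,h)^2\leq C\eps^2$. The function $\chi(x)-\chi(2x)$ is nonnegative, vanishes unless $1/8<|x|<4$, and is at least $c$ for $1/2\leq|x|\leq2$. Therefore
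\begin{align}\label{eq:monotone}
v(y,h)-v(y,h/2)\geq c\,a(y,h)\quad\text{if $(y,h)$ is not crowded.}
\end{align}

Each crowded pair with $h\geq h_{\min}$ becomes a block by itself. The other pairs with $h\geq h_{\min}$ form at most $Cn$ maximal runs $(y,2^{-j}r)$, $0\leq j\leq J$. On a run, $v_j:=v(y,2^{-j}r)$ is nonincreasing for $0\leq j\leq J+1$ by \eqref{eq:monotone}. We split the run into at most three blocks: the initial segment $I'$ on which $v_{j+1}\geq0$, the final segment $I''$ on which $v_j<0$, and at most one remaining index. Telescoping \eqref{eq:monotone} gives
\begin{align*}
\sum_{j\in I',\,j\geq i}a_j\leq Cv_i\quad(i\in I'),\qquad\sum_{j\in I'',\,j\leq i}a_j\leq C|v_{i+1}|\quad(i\in I'').
\end{align*}
We choose $j_0$ as the first index of $I'$ and as the last index of $I''$. All these blocks together contribute at most $C\sum v(y,h)^2$ to the sum in \eqref{eq:blocks}. The remaining blocks consist of one pair and are covered by \eqref{eq:l2}. This proves the claim.

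\emph{Step 3: the positive rule.} For each block we apply Proposition \ref{prop:replace}, translated by $y$ and dilated by $r$, to the restrictions of $\mu$ to its sets $S(y,h)$. The estimate is unchanged, since the dilation multiplies $a_j$ and $b_j$ by reciprocal factors. Let $\lambda^+$ be the sum of the resulting rules and of $\mu|_Y$. It is positive and has at most $Cn$ nodes. Let $\mu'$ be the restriction of $\mu$ to $\{0<\dist(x,Y)\leq h_{\min}/2\}$. By the Cauchy--Schwarz inequality, \eqref{eq:blocks} and Proposition \ref{prop:local}b),
\begin{align*}
\Big|\int f\,d(\mu-\mu'-\lambda^+)\Big|\leq C\eps\Big(\sum_{\mathcal F(Y)}b(f;y,h)^2\Big)^{1/2}\leq C\eps\|f\|_\calh.
\end{align*}
The mass of $\mu'$ tends to zero with $h_{\min}$. Hence $\sigma^+_{Cn}(\mu)\leq C\eps$, and we take the infimum over $\lambda$.
\end{proof}

\begin{rem}[Exceptional orders and location of the nodes]
If $d$ is fixed and $s$ ranges over a bounded interval, only finitely many $k$ occur. The theorem then covers all but finitely many $s$, and the exceptions are rational. Unlike those of $\lambda_n$, the nodes of $\lambda^+$ need not lie in $\supp\mu$ or in $\Omega$. They stay within a bounded distance of $\Omega$.
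\end{rem}

\section{A gap for rational orders}\label{sec:gap}

In this section $d\geq2$, and we write $x=(z,x')\in\R^2\times\R^{d-2}$. The counterexamples consist of many small copies of a planar configuration.

\begin{definition}[Trap]
A trap of length $J\geq1$ consists of a measure $\nu=\nu_0+\dots+\nu_J$ and a polynomial $p$ on $\R^2$ such that:
\begin{enumerate}[a)]
\item $\nu_j$ has mass $2^{js}$ and finite support in $\{2^{-j}\leq|z|\leq2^{1-j}\}$;
\item if $s\in\N$, the moments of degree exactly $s$ of each $\nu_j$ have modulus at most $1/J$;
\item $p(z)\leq|z|^s$ on $\R^2$, $\int p\,d\nu\geq J/2$, and $\deg p<\tau-1$.
\end{enumerate}
\end{definition}

\begin{prop}[Existence of traps]\label{prop:traps}
Traps of every sufficiently large length exist in each of the following cases:
\begin{enumerate}[(i)]
\item $s=m_1/m_2$ with $m_1,m_2\in\N$, $s$ is not an even integer, and $\tau>1+4\max\{m_1,m_2\}$;
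\item $s\in\{1/2,3/2,5/2,\dots\}$ and $\tau>7$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $\eta:=2^{-Js}$ and $\xi:=2^Jz_2$. In each construction $p=2^{-js}-\eta$ on $\supp\nu_j$. Hence $\int p\,d\nu\geq J+1-(1-2^{-s})^{-1}$, which exceeds $J/2$ for large $J$.

(i) Let $\nu_j$ have equal masses at the two points $(\pm2^{-j},2^{-J-js})$. If $s$ is an integer, it is odd, and the moment of $z_1^s$ vanishes. The other moments of degree $s$ are then at most $2^{-J}$ in modulus, because $|z_2|\leq2^{-J}|z_1|$ on the support. Put
\begin{align*}
g:=|\xi^{2m_2}-z_1^{2m_1}|^{1/(2m_2)},\qquad p:=\xi-\eta-\eta^{1-4m_2}g^{4m_2}.
\end{align*}
Then $g=0$ on $\supp\nu$, and $p$ is a polynomial of degree $4\max\{m_1,m_2\}$. From $\xi\leq|z_1|^s+g$ and $g\leq\eta+\eta^{1-4m_2}g^{4m_2}$ we get $p\leq|z_1|^s$.

(ii) For $s=1/2$ let $\nu_j$ be concentrated at $(2^{-j},2^{-J-j/2})$. The same argument applies with $g:=|\xi^2-z_1|^{1/2}$ and the quartic $p:=\xi-\eta-\eta^{-3}g^4$.

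For $s\geq3/2$ let $\nu_j$ be concentrated at $(2^{-j},2^{-3j/2})$, and put
\begin{align*}
p:=z_1^{s-3/2}z_2-\eta-\Gamma(z_2^2-z_1^3)^2,\qquad \Gamma>0.
\end{align*}
The first term is at most $|z|^s$ for $|z|\geq1$, and also on the cusp $z_2^2=z_1^3$. Thus the set on which $z_1^{s-3/2}z_2-\eta\geq|z|^s$ is compact and misses the cusp. For large $\Gamma$ it follows that $p\leq|z|^s$ everywhere. The degree is $\max\{6,s-1/2\}<\tau-1$.
\end{proof}

\begin{prop}[Errors for copies of a trap]\label{prop:copies}
Let $U\subset\Omega$ be an open cube. There are $c,C>0$, depending on $K$ and $U$, with the following property. For each trap of length $J$ there are $n\geq1$ and a measure $\mu_J$ with finite support in $U$ such that:
\begin{enumerate}[a)]
\item $\sigma_{2Dn}(\mu_J)\leq C\sqrt{nJ}$;
\item $\sigma^+_{mn}(\mu)\geq cJ\sqrt{n/m}$ for all integers $1\leq m\leq cJ$ and all measures $\mu$ with $\mu|_U=\mu_J$.
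\end{enumerate}
\end{prop}
\begin{proof}
We use coordinates centered at the center of $U$, and regard $\nu$ as a measure on $\R^2\times\{0\}$. Fix $\chi\in C_c^\infty(U)$ with values in $[0,1]$ and $\chi=1$ on $\frac12U$. For a scale $r$ let
\begin{align*}
G:=(\{0\}\times r\mathbb Z^{d-2})\cap\tfrac14U,\qquad n:=|G|\geq cr^{2-d},\qquad f_r(x):=r^s\chi(x)\,p(z/r).
\end{align*}
Define $\mu_J$ by
\begin{align*}
\int f\,d\mu_J:=\sum_{y\in G}r^{-s}\int f(y+rx)\,d\nu(x).
\end{align*}
If $|p|_1$ is the sum of the moduli of the coefficients of $p$, then
\begin{align}\label{eq:r}
\|f_r\|_\calh\leq C|p|_1r^{s-\deg p}\leq C|p|_1r^{\tau-1-\deg p}\sqrt n.
\end{align}
We fix $r$ so small that $\|f_r\|_\calh\leq\sqrt n$ and $\supp\mu_J\subset\frac12U$.

a) The moments $M_\alpha$ of $\nu$ satisfy $|M_\alpha|\leq C2^{J(s-|\alpha|)}$ for $|\alpha|<s$, and $|M_\alpha|\leq C$ for $s\leq|\alpha|\leq k$. Fix a set $Z\subset B(0,1)$ of $D$ points which is unisolvent for $\Pk$. Let $\lambda'$ be the signed rule on $2^{-J}Z$ with moments $M_\alpha$ for $|\alpha|<s$ and zero for $s\leq|\alpha|\leq k$. Let $\lambda''$ be the signed rule on $Z$ with moments zero for $|\alpha|<s$ and $M_\alpha$ for $s\leq|\alpha|\leq k$. Their total variations are at most $C2^{Js}$ and $C$, respectively.

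Write $R_j:=f-P-H_j$ as in Proposition \ref{prop:expansion}. Since $\nu-\lambda'-\lambda''$ annihilates $\Pk$ and $\lambda'$ annihilates $H_J-H_0$, we have
\begin{align*}
\int f\,d(\nu-\lambda'-\lambda'')=\sum_{j=0}^J\int R_j\,d\nu_j+\sum_{j=0}^J\int(H_j-H_0)\,d\nu_j-\int R_J\,d\lambda'-\int R_0\,d\lambda''.
\end{align*}
The first sum has modulus at most $\sum\beta_j\leq C\sqrt J\|b\|_2$. The coefficients of $H_j-H_0$ are bounded by $C\sqrt J\|b\|_2$, so property b) of a trap gives the same bound for the second sum. The last two terms are at most $C\|b\|_2$ in modulus.

We apply this to $r^{-s}f(y+r\,\cdot)$ for each $y\in G$. The copies of $\lambda'+\lambda''$ form a rule with at most $2Dn$ nodes. By Proposition \ref{prop:local}b), its error on $f$ is at most
\begin{align*}
C\sqrt J\sum_{y\in G}\Big(\sum_{j=0}^Jb(f;y,2^{-j}r)^2\Big)^{1/2}\leq C\sqrt{nJ}\,\|f\|_\calh.
\end{align*}

b) Let $\lambda$ be a positive rule with at most $mn$ nodes, and put $\eps:=\|\mu-\lambda\|$. We have $\int f_r\,d\mu=n\int p\,d\nu\geq nJ/2$ and $f_r\leq\chi|z|^s$. The positivity of $\lambda$ gives
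\begin{align}\label{eq:forced}
nJ/2\leq\sqrt n\,\eps+\int\chi|z|^s\,d\lambda.
\end{align}
For each node $(z,x')\in U$ with $z\neq0$, take the dyadic cube $Q$ which contains it and satisfies $4\sqrt d\,h_Q\leq|z|<8\sqrt d\,h_Q$. This gives at most $mn$ distinct cubes, and on $\supp\varphi_Q$ the distance from $\{z=0\}$ is comparable to $h_Q$.

If $\supp\varphi_Q$ meets a copy of $\nu_j$, then $h_Q$ is comparable to $2^{-j}r\leq r$. It therefore meets at most $C$ such copies, each of mass at most $Ch_Q^{-s}$. Thus $h_Q^s\int\chi\varphi_Q\,d\mu\leq C$. We apply Proposition \ref{prop:local}a) to the functions $\chi\varphi_Q$ and use the Cauchy--Schwarz inequality, obtaining
\begin{align*}
\int\chi|z|^s\,d\lambda\leq C\sum_Qh_Q^s\int\chi\varphi_Q\,d\lambda\leq Cmn+C\sqrt{mn}\,\eps.
\end{align*}
Insert this in \eqref{eq:forced}. If $m\leq J/(4C)$, it follows that $\eps\geq cJ\sqrt{n/m}$.
\end{proof}

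\begin{theorem}[Failure for a single measure]\label{th:gap}
Let $d\geq2$, and assume (i) or (ii) of Proposition \ref{prop:traps}. Then there is a probability measure $\mu$ on $\Omega$ such that, for every $C\in\N$,
\begin{align*}
\sigma^+_{Cn}(\mu)>C\,\sigma_n(\mu)\quad\text{for infinitely many }n.
\end{align*}
\end{theorem}
\begin{proof}
Take disjoint open cubes $U_1,U_2,\ldots\subset\Omega$. Suppose that $\mu^{(1)},\dots,\mu^{(l-1)}$ have been chosen, with $N_l$ atoms in total, and put $m:=l(2D+N_l)$. We apply Proposition \ref{prop:copies} in $U_l$. The ratio of its lower bound to its upper bound is a constant times $\sqrt{J/m}$. For large $J$ we thus obtain $\mu^{(l)}$, $n_l$ and $\eps_l>0$ with
\begin{align*}
\sigma_{2Dn_l}(\mu^{(l)})\leq\eps_l,\qquad\sigma^+_{mn_l}(\tilde\mu)>2l\eps_l\quad\text{whenever }\tilde\mu|_{U_l}=\mu^{(l)}.
\end{align*}
Choose $\gamma_l>0$ decreasing so fast that $\mu:=\sum\gamma_l\mu^{(l)}$ is finite and $\|\sum_{i>l}\gamma_i\mu^{(i)}\|\leq\gamma_l\eps_l$ for all $l$. Let $n_l':=2Dn_l+N_l$, so that $n'_l\to\infty$ and $ln_l'\leq mn_l$. Reproducing the first $l-1$ terms exactly gives $\sigma_{n_l'}(\mu)\leq2\gamma_l\eps_l$. The choice $\tilde\mu=\mu/\gamma_l$ gives $\sigma^+_{ln_l'}(\mu)>2l\gamma_l\eps_l$. Hence the claimed inequality holds for $n=n_l'$ and all $l\geq C$. It remains to normalize $\mu$.
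\end{proof}

\begin{cor}[Classification]\label{cor:classification}
Let $s>0$. For each $d$, take any kernel whose space is norm equivalent to $W_2^{s+d/2}(\R^d)$. Then \eqref{eq:instance} holds for every $d$, with a constant depending on the kernel, if and only if $s$ is irrational or an even integer. Otherwise it fails for all sufficiently large $d$.
\end{cor}
\begin{proof}
Sufficiency is Theorem \ref{th:positive}. Every other $s$ satisfies (i) of Proposition \ref{prop:traps} for large $d$, and then Theorem \ref{th:gap} applies.
\end{proof}

\begin{rem}[Sharpness of the logarithm]
In case (i) we have $|p|_1\leq2^{CJ}$, so \eqref{eq:r} allows a scale $r\geq2^{-CJ}$. Then $n$ and $\mu_J(\Omega)$ are at most $2^{CJ}$. For the signed rule of Proposition \ref{prop:copies}a), with its error bound $\eps=C\sqrt{nJ}$, the logarithm in Theorem \ref{th:greedy}b) is thus at most $CJ$. By Proposition \ref{prop:copies}b), a positive rule needs at least a constant times $Jn$ nodes to come within a fixed factor of $\eps$. In case (i), therefore, no construction of positive rules can improve the order of this logarithm.
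\end{rem}

\section{Future work}

We have not determined the exceptional orders in a fixed dimension. In particular, Theorems \ref{th:positive} and \ref{th:gap} do not cover the half-integer orders with $d\geq2$ and $4\leq\tau\leq7$, nor the odd orders in low dimension. All our constants depend on $d$, and it would be useful to know how fast they must grow. Finally, Theorem \ref{th:positive} starts from a good signed rule. An efficient method which attains \eqref{eq:instance} from $\mu$ alone remains to be found.

\end{document}
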